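# The Capacity of a Hebbian Associative Memory on a Regular Graph

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, within a constant factor, how many random vectors Hebb's rule can store on a $d$-regular graph with $n$ vertices, when each vector must be the unique state of least energy within distance $n/3$. The answer is a formula in the cuts of the graph. It holds whenever $d$ and an isoperimetric ratio $J$ (squared boundary over volume) are at least $\log^7 n$, and it equals $\min(d,J)$ up to logarithmic factors. If $d\ge\log^7n>J$, the capacity is at most $\log^7 n$. In particular, a locally wired two-dimensional torus of degree $d\ge\log^7n$ has the same order of capacity, $d/\log n$, as the best expander.

## 1. INTRODUCTION

An associative memory is shown a damaged copy of a stored item and returns the item. In Hopfield's model [9], the items lie at the bottoms of valleys in the energy landscape of a fully connected network. Komlós and Paturi [12] asked which properties of a sparser graph make such a memory possible, and gave a sufficient condition in terms of eigenvalues. We give matching necessary and sufficient conditions for the items to lie at the bottoms of wide valleys, for regular graphs whose degree and cuts exceed a polylogarithmic minimum.

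The model is as follows. The neurons are the $n$ vertices of a simple $d$-regular graph $G=\langle V,E\rangle$. A *state* is a vector $x\in\{\pm1\}^V$, and $\operatorname{dist}$ denotes Hamming distance. The *memories* $v^1,\dots,v^m$ are independent uniformly random states, and the vectors $\pm v^\mu$ are the *signed memories*. Hebb's rule gives the edge weights and the energy

$$w_{ij}=\sum_{\mu=1}^m v_i^\mu v_j^\mu,\qquad \mathcal E(x)=-\sum_{\{i,j\}\in E}w_{ij}x_ix_j .$$

In *greedy* operation, one neuron at a time takes the value of lower energy. In *noisy* operation at inverse temperature $\beta$, a randomly chosen neuron takes each value with probability proportional to $e^{-\beta\mathcal E}$.

Call a memory *dominant* if every other state within distance $n/3$ of it has higher energy. The *capacity* $m(G)$ is the largest $m\ge0$ for which all memories are dominant with probability at least $0.9$.

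*Dominance and Attraction.* A memory that attracts a ball under greedy operation minimizes the energy on that ball. The converse fails even for $m=1$, since a large clique can trap the greedy process [12]. We make no claim about greedy convergence. We do show that, below a constant fraction of the capacity, a network with little noise retains a memory for a very long time. Given a weak persistent cue, it eventually finds the nearest memory, whatever the pattern of errors. We do not bound the time this takes.

## 2. PREVIOUS RESULTS

For the complete graph, McEliece, Posner, Rodemich, and Venkatesh [15] found that the number of exactly stable memories has order $n/\log n$; see also Bovier [2]. Newman [16] established energy barriers around a linear number of memories, allowing residual errors. Komlós and Paturi [11] proved that worst-case errors are corrected.

For other graphs the main results are these. Let $\lambda_1\ge\dots\ge\lambda_n$ be the adjacency eigenvalues and $\lambda=\max_{i\ge2}|\lambda_i|$.

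- On a $d$-regular graph with $m+\lambda\le cd/\log n$, each memory attracts a ball of linear radius. Residual errors allow $m+\lambda\le cd$ [12].
- Löwe and Vermet [14] extended exact recall to moderately irregular graphs, again assuming $\lambda\le c\lambda_1/\log n$.
- Bovier and Gayrard [3] extended Newman's theorem to random graphs.

These results concern very good expanders. At the other extreme, Bovier, Gayrard, and Picco [4] showed that a one-dimensional network breaks into domains carrying different memories, in an arrangement governed by the disorder.

The competition behind such domains goes back to Imry and Ma [10]. For lattice magnets in a random field it is measured by the largest ratio of the field in a set to the boundary of the set; see Fisher, Fröhlich, and Spencer [8], Ding and Wirth [6], and Ding and Zhuang [7]. Our parameter $\omega$ is borrowed from that work. Our task is to show that it governs a Hebbian network, with many memories and no underlying lattice.

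## 3. ARBITRARY REGULAR GRAPHS—SUMMARY

There are two evident ways in which a memory can lose its dominance.

- A single neuron may be outvoted by the noise from the other memories. This happens when $m$ has order $d/\log n$.
- A set $S$ of neurons may switch to another memory. Heuristically, this costs about the number $\partial S$ of edges leaving $S$ and gains a random amount of order $\sqrt{md|S|}$.

We prove that, up to constant factors, nothing else goes wrong. The energy of an arbitrary state exceeds that of a suitable memory by a constant multiple of the cost of assembling the state from pieces of memories. The proof has two main tools. A tree approximation of the cuts gives short descriptions of all sets with small boundary. Random sampling of the remaining errors then makes most neurons independent of the inputs they receive.

The following examples assume $d\ge\log^7n$ and are verified in Section 6.5.

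EXAMPLE 1. If $d-\lambda_2\ge\sqrt d\,\log^2n$, then $m(G)$ has order $d/\log n$. Thus $\lambda_2/d$ may tend to $1$.

EXAMPLE 2. Take a discrete torus of fixed dimension $D\ge2$ with equal sides, and join vertices at $\ell_\infty$ distance at most $k$, so that $d=(2k+1)^D-1$. Then $m(G)$ has order $d/\log n$.

EXAMPLE 3. For the same graph with $D=1$ and $d\ge n^{1/3}\log^3n$, the capacity has order

$$\min\Big\{\frac d{\log n},\ \frac{d^3/n}{\log(d^3/n)}\Big\}.$$

Section 4 introduces the graph parameters, Section 5 states the theorems, and Section 6 proves them.

## 4. CUTS OF GRAPHS

Let $P$ be the adjacency matrix divided by $d$, and put $s(S)=\partial S/d$. Define

$$h=\min_{0<|S|\le n/2}\frac{\partial S}{|S|},\qquad J=\min_{d/2\le|S|\le n/2}\frac{(\partial S)^2}{d|S|}.$$

Directly from the definitions,

$$s(S)\ge|S|/2\quad(|S|\le d/2),\qquad s(S)\ge\sqrt{J|S|/d}\quad(d/2\le|S|\le n/2),\tag{1}$$

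$$\min\{d/2,\sqrt{2Jd/n}\}\le h\le d,\qquad J\le d^2,\qquad \|1_S-P1_S\|_1=2s(S).\tag{2}$$

For $z\in\mathbf R^V$ write $z(S)=\sum_{i\in S}z_i$. When $J>0$, put

$$\|z\|_*=\max_{0<|S|\le n/2}\frac{|z(S)|}{s(S)},\qquad \omega=\mathbf E\|\gamma\|_*,$$

where $\gamma$ is a standard Gaussian vector. Singletons give $\|z\|_*\ge\|z\|_\infty$, so $\omega\ge c\sqrt{\log n}$.

We use the following refinement by Räcke and Shah [19] of a theorem of Räcke [18].

TREE THEOREM. *Let a graph on $N$ vertices have integer edge weights at most $N^2$, and let $\kappa(S)$ be the weight of the edges leaving $S$. There is a weighted tree whose nodes include the vertices such that, for every $S$, the lightest cut of the tree separating $S$ from the other vertices has weight between $\kappa(S)$ and $O(\log^{3/2}N\log\log N)\,\kappa(S)$.*

Besides Hoeffding's inequality, we need two standard facts about independent random signs.

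- A convex $\ell$-Lipschitz function exceeds its median by more than $t$ with probability at most $2e^{-t^2/16\ell^2}$ (Talagrand [20]).
- A linear form with coefficient vector $a$ is at most $-|a|/2$ with probability at least $3/32$ (Paley–Zygmund).

Here $|\cdot|$ is the Euclidean norm. The letters $c,C$ denote positive absolute constants that may change from line to line, $\oplus$ is symmetric difference, and $n$ is large. All $o(1)$ terms are uniform in $G$.

## 5. RESULTS

*One Vector Case.* If $m=1$, changing the memory on a set $S$ raises the energy by $2\partial S$. Hence each of the first $n/2$ errors costs at least $2h$ on average.

*General Case.* Put

$$K=\min\{d/\omega^2,\ J/\log J\}.$$

**THEOREM 1.** *Let $G$ be $d$-regular with $d\ge\log^7n$. If $J\ge\log^7n$, then*

$$cK\le m(G)\le CK,$$

*and in particular*

$$c\min\Big\{\frac d{\log n},\frac J{\log^5n}\Big\}\le m(G)\le C\min\Big\{\frac d{\log n},\frac J{\log J}\Big\}.$$

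*If $J<\log^7n$, then $m(G)\le\log^7n$.*

The slope found in the one vector case survives, within a constant factor, for $m$ up to order $K$.

**THEOREM 2.** *Let $d,J\ge\log^7n$ and $m\le cK$. With probability $1-o(1)$:*

*(a) for every state $x$ there is a signed memory $v$ with $\mathcal E(x)\ge\mathcal E(v)+h\operatorname{dist}(x,v)/1000$;*

*(b) for every signed memory $v$ and every $x$ within distance $n/3$ of it, $\mathcal E(x)\ge\mathcal E(v)+h\operatorname{dist}(x,v)/5000$.*

A *cue* is a state $z$, presented to the network by replacing $\mathcal E$ with

$$\mathcal E_z(x)=\mathcal E(x)+h\operatorname{dist}(x,z)/2000.$$

This amounts to a small bias at each neuron.

**THEOREM 3.** *For each $\rho>0$ there is $c_\rho>0$ such that the following holds with probability $1-o(1)$, provided $d,J\ge\log^7n$, $m\le c_\rho K$, and $\beta\ge C(\log n)/d$.*

*(a) Let $z$ be any cue that is closer by at least $\rho n$ to one signed memory $v$ than to all the others. Then $v$ is the unique minimum of $\mathcal E_z$, and it has probability $1-o(1)$ in the limiting distribution of the noisy network.*

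*(b) Started at a memory $v$ without a cue, the noisy network stays within distance $n/3$ of $v$ for $e^{c\beta hn}$ steps, with probability $1-o(1)$. At any prescribed one of these steps it is exactly at $v$ with probability $1-o(1)$.*

Part (a) covers all patterns of at most $(1/4-\rho)n$ errors. The fraction $1/4$ cannot be improved when $m\ge2$, since two memories are about $n/2$ apart.

Dominance is also necessary for this kind of recall. If $x\ne v$ is within distance $n/3$ of $v$ and $\mathcal E(x)\le\mathcal E(v)$, place a cue halfway between them, rounding towards $x$. It has at most $n/6+1$ errors, and no strength of the bias makes $v$ the unique minimum.

## 6. PROOFS

We assume $d\ge\log^7n$ throughout. We also assume $J\ge\log^7n$ in Section 6.1, Lemma 4, and Section 6.3.

### 6.1. Short Descriptions of Sets

**LEMMA 1.** *There is an alphabet of at most $6n$ symbols, and a rule assigning a subset of $V$ to each word, with the following properties. The empty word gives the empty set. For every $S$ with $|S|\le n/2$, some word of length $k\le Cs(S)/\log^{3/2}n$ gives a set $S'$ with $|S\oplus S'|\le Cs(S)$.*

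*Proof.* Add a vertex $o$ joined to every vertex by an edge of weight $h$. Then $\kappa(T)=\partial T+h|T|$ for $T\subset V$. By (1) and (2),

$$\kappa(T)\ge\tfrac12d|T|\quad(|T|<d/2),\qquad \kappa(T)\ge\tfrac13\sqrt{Jd|T|}\quad(|T|\ge d/2).$$

After clearing the denominator of $h$, the Tree Theorem applies with a factor at most $L=\log^2n$. Root the tree at $o$. For a node $t\ne o$, let $T_t$ be the set of vertices in its subtree. These sets are nested or disjoint, so at most $2n$ distinct ones are nonempty. The edge above $t$ has weight at least $\kappa(T_t)$.

Fix $S$ and write $s=s(S)$. Since $\kappa(S)\le2ds$, there is a $0,1$-coloring $\chi$ of the tree that extends $1_S$, vanishes at $o$, and whose bichromatic edges weigh at most $2Lds$. Telescoping gives

$$1_S=\sum_{t\ne o}\big(\chi(t)-\chi(\text{parent of }t)\big)1_{T_t}.$$

Keep only the nonzero terms with $|T_t|\ge d/2$. The nodes satisfying this size condition form an initial segment of each path from the root, so the sum is still the indicator of a set $S_0$. The bounds on $\kappa$ give

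$$\sum_{\rm kept}\sqrt{|T_t|}\le6Ls\sqrt{d/J},\qquad |S\oplus S_0|\le4Ls.\tag{3}$$

In particular, at most $CLs/\sqrt J$ terms are kept.

Let $z=1_S-1_{S_0}$. Form $z'$ by retaining each nonzero entry of $z$ independently with probability $L/d$ and multiplying it by $d/L$. (This is Maurey's sampling method [17].) The columns of $P$ have squared length $1/d$, so $\mathbf E|P(z-z')|^2\le4s$. By Markov's inequality, some outcome has $|P(z-z')|^2\le12s$ and at most $12L^2s/d$ nonzero entries. Put

$$S'=\{i:(P(1_{S_0}+z'))_i\ge1/2\}.$$

By (2), $|S\oplus S'|\le4|1_S-P(1_{S_0}+z')|^2\le Cs$.

The symbols are the signed sets $T_t$ and the signed vertices. The word lists the kept terms and the entries of $z'$, and its length is

$$k\le C(L/\sqrt J+L^2/d)\,s\le Cs/\log^{3/2}n.\qquad∎\tag{4}$$

**LEMMA 2.** $\omega\le C\sqrt{\log n}\,\big(1+\sqrt{d/J}\,\log^2n\big)$. *Consequently,*

$$c\log^2n\le c\min\{d/\log n,\ J/\log^5n\}\le K\le Cd/\log n.$$

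*Proof.* There are at most $(6n)^k$ words of length $k$, and the word constructed above determines both $S_0$ and $S'$. A union bound therefore gives a random variable $X$ with $\mathbf EX\le C$ such that, for all vertices, nodes, and such words,

$$|\gamma_i|\le X\sqrt{\log n},\qquad|\gamma(T_t)|\le X\sqrt{|T_t|\log n},$$

$$|\gamma(S')-\gamma(S_0)|\le X\sqrt{k|S'\oplus S_0|\log n}.$$

Passing from $S$ to $S'$ to $S_0$ and using (3), we get

$$|\gamma(S)|\le CX\sqrt{\log n}\,\big(s+\sqrt{kLs}+Ls\sqrt{d/J}\big).$$

By (4), $J\le d^2$, and $L^3\le d$, the middle term is at most a constant times the sum of the other two. ∎

### 6.2. Labelings and the Random Field

In this section $m=O(d/\log n)$. Fix a small $\varepsilon>0$. The constants $C$ will not depend on it.

Let $u_i=(v_i^1,\dots,v_i^m)$. For $z\in\mathbf R^V$ define

$$M_i(z)=\sum_jP_{ij}z_ju_j,\qquad q(z)=\sum_iz_i\langle u_i,M_i(z)\rangle .$$

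Then $\mathcal E=-dq/2$. Since $P$ is symmetric, any $F:V\to\mathbf R^m$ satisfies

$$\sum_iz_i\langle u_i,(PF)_i\rangle=\sum_i\langle F_i,M_i(z)\rangle.\tag{5}$$

Let $\mathcal A$ be the event that $\|\sum_jP_{ij}u_ju_j^T-I\|\le\varepsilon$ for all $i$. The usual sample covariance bound [22, Theorem 4.6.1] makes all these norms $O(\sqrt{(m+\log n)/d})$ with probability $1-o(1)$, so $\mathbf P(\mathcal A)=1-o(1)$. On $\mathcal A$,

$$|M_i(z)|^2\le(1+\varepsilon)\sum_jP_{ij}z_j^2.\tag{6}$$

Averaging the matrices over $i$ also shows that distinct signed memories are at distance at least $(1-\varepsilon)n/2$.

A *label* is one of the vectors $\pm e_1,\dots,\pm e_m\in\mathbf R^m$. A *labeling* $g$ assigns a label $g_i$ to each vertex, and defines the state $v^g_i=\langle u_i,g_i\rangle$. A constant labeling $a$ gives a signed memory $v^a$. Put

$$s(g)=\sum_i\big(1-\langle g_i,(Pg)_i\rangle\big)=\frac1d\sum_{\{i,j\}\in E}|g_i-g_j|^2.$$

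The values $s(S)$ of the label classes sum to at most $s(g)$. Also $\sum_i|(Pg)_i-g_i|^2\le2s(g)$, and changing one label changes $s(g)$ by at most $4$.

For a fixed $g$ let $\eta_i=v_i^gu_i-g_i$. One coordinate of each $\eta_i$ is zero, and all the remaining coordinates are independent signs. We have $M_i(v^g)=(Pg)_i+(P\eta)_i$.

The *random field* of memory $\mu$ is

$$Z_i^\mu=\sum_jP_{ij}\sum_{\nu\ne\mu}v_i^\mu v_i^\nu v_j^\mu v_j^\nu .$$

Write $Z^a=Z^\mu$ for $a=\pm e_\mu$. If $v^{g_i}$ denotes the signed memory with label $g_i$, then $Z_i^{g_i}=\langle\eta_i,M_i(v^{g_i})\rangle$. Hence

$$q(v^g)=\sum_i\langle g_i,M_i(v^g)\rangle+\sum_iZ_i^{g_i}+W(g),\tag{7}$$

where $W(g)=\sum_i\langle\eta_i,M_i(v^g-v^{g_i})\rangle$. In particular, $q(v^a)=n+Z^a(V)$.

To decouple sums, fix a list $\mathcal B$ of at most $4n$ subsets of $V$ such that, for each $i\ne j$, exactly a quarter of them contain $i$ and omit $j$. For instance, embed $V$ in a binary vector space of size less than $2n$ and take the zero sets of the affine functions.

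**LEMMA 3.** *Fix a labeling $g$ and $\tau>0$, and let $b=C\sqrt{(m+\log n)/d}$.*

*(a) For each vertex $i$ and set $B$, $|\sum_{j\notin B}P_{ij}\eta_j|\le b$ with probability at least $1-n^{-5}$.*

*(b) $\sum_i(|(P\eta)_i|-b)_+^2\le16\tau$ with probability at least $1-2e^{-\tau}$.*

*(c) The probability that $\mathcal A$ holds and $|W(g)|>16\sqrt{s(g)\tau}$ is at most $8ne^{-\tau}$.*

*Proof.* The length in (a) is a convex $d^{-1/2}$-Lipschitz function of $\eta$ with second moment at most $m/d$. The square root of the sum in (b) is convex and $1$-Lipschitz, and by (a) its median is zero. Talagrand's inequality gives both claims.

For (c), $W(g)$ is four times the average over $B\in\mathcal B$ of $\sum_{i\in B}\langle\eta_i,a_i\rangle$, where $a_i=M_i((v^g-v^{g_i})1_{V\setminus B})$. The $a_i$ depend only on the $u_j$ with $j\notin B$. On $\mathcal A$, (6) gives $\sum|a_i|^2\le8s(g)$. Condition on these $u_j$ and apply Hoeffding's inequality for each $B$. ∎

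**LEMMA 4.** *Let $m\le\alpha K$, with $\alpha$ sufficiently small in terms of $\varepsilon$. With probability $1-o(1)$, every $\mu$ satisfies $\|Z^\mu\|_*\le\varepsilon$ and $d|Z^\mu(V)|\le\varepsilon hn$.*

*Proof.* Let $\|z\|_\circ=\max\{\|z\|_*,\,d|z(V)|/(hn)\}$. By (1) and (2), this norm is $\sigma$-Lipschitz with $\sigma^2=\max\{4,d/J\}$. By Gaussian concentration, the $L^p$ norm of $\|\gamma\|_\circ$ is at most $\omega+C\sigma\sqrt p$.

Use the constant labeling $e_\mu$. Then $Z^\mu$ is four times the average over $B\in\mathcal B$ of the vectors with entries $1_B(i)\langle\eta_i,a_i\rangle$, where now $a_i=\sum_{j\notin B}P_{ij}\eta_j$. Replace $a_i$ by zero whenever $|a_i|>b$. By Lemma 3(a), with probability $1-o(1)$ this changes nothing for any $i,\mu,B$.

Condition on the $u_j$ outside $B$. By Jensen's inequality, the expectation of a convex function does not decrease when we replace the signs by $\sqrt{\pi/2}$ times Gaussians, nor when we then increase the variances of the entries. So the modified $\|Z^\mu\|_\circ$ has $L^p$ norm at most $Cb(\omega+\sigma\sqrt p)$.

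Take $p=\log K$. By Lemma 2, $b^2\le C\alpha K/d$ and $K\log K\le\min\{J,Cd\}$. Also $K\omega^2\le d$. Thus the $L^p$ norm is at most $C\sqrt\alpha$. It is exceeded by a factor $e^2$ with probability at most $K^{-2}$, and we sum over the $m\le K$ memories. ∎

### 6.3. Energy Lemma

Define the *defect* of a state by

$$\Delta(x)=\min_f\big[\operatorname{dist}(x,v^f)+s(f)\big],$$

where $f$ runs over all labelings. Fix a minimizing $f$, and let $a(x)$ be its most frequent label. Every other class has at most $n/2$ vertices, so

$$d\,\Delta(x)\ge h\operatorname{dist}(x,v^{a(x)}).\tag{8}$$

By (1), $\Delta(x)\ge1/2$ unless $x$ is a signed memory.

**MAIN LEMMA.** *If $m\le cK$, then with probability $1-o(1)$ every state $x$ satisfies*

$$\mathcal E(x)\ge\mathcal E(v^{a(x)})+d\,\Delta(x)/1000 .$$

*For $t\ge1/2$, at most $n^{Ct}$ states have $\Delta(x)\le t$.*

We first need an inequality for one neuron. Put $\theta=1/100$. For $M\in\mathbf R^m$, let $\ell(M)$ be a label nearest to $M$, with ties broken by a fixed rule. Thus $\langle\ell(M),M\rangle=\|M\|_\infty$. For a uniform sign vector $u$, set

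$$\psi(M)=\mathbf E|\langle u,M-\theta\ell(M)\rangle|+\theta .$$

Note that $\psi(M)\ge\mathbf E|\langle u,M\rangle|\ge\|M\|_\infty$.

**LEMMA 5.** *For every $M$,*

*(a) $\psi(M)\le\|M\|_\infty+C|M-\ell(M)|^4$;*

*(b) $\psi(M)\le1-\frac1{50}(1-\|M\|_\infty)+(|M|-1)_+$.*

*Proof.* Write $\ell=\ell(M)$ and $t=\|M\|_\infty$. With $Y=\langle u,\ell\rangle\langle u,M-\ell\rangle$,

$$\psi(M)-t=2\mathbf E(-Y-1+\theta)_+\le C\,\mathbf EY^4\le C|M-\ell|^4.$$

This proves (a). For (b), rescaling reduces the claim to $|M|\le1$.

If $t\ge1/2$, let $X=\langle u,M-t\ell\rangle$. Then

$$\psi(M)=\theta+\mathbf E\max\{t-\theta,|X|\}\le t+\frac{1-t^2}{4(t-\theta)}\le t+0.8(1-t).$$

If $t<1/2$, append coordinates of size at most $1/2$ to make $M$ a unit vector. This can only increase $\mathbf E|X|$, where now $X=\langle u,M\rangle$. We have $\mathbf E(X^2-1)^2=2(1-\sum M_\mu^4)\ge3/2$ and $\mathbf EX^6\le15$. By Cauchy–Schwarz,

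$$\tfrac94\le\mathbf E(|X|-1)^2\cdot2\,\mathbf E\big[(X^2-1)^2(X^2+1)\big]\le56(1-\mathbf E|X|).$$

Hence $\mathbf E|X|\le0.96$, and the original vector has $\psi(M)\le0.98$. ∎

*Proof of the Main Lemma.* By Lemma 2 we may assume that $m\le\varepsilon^4d/\log n$ and that Lemma 4 applies.

*Step 1: descriptions.* A *description* of length $k$ consists of a default label and $k$ pairs (label, symbol). The symbols paired with a given label form a word, and hence a set. Each vertex receives the first label whose set contains it, or the default if there is none. There are at most $2m(12mn)^k$ descriptions of length $k$.

Given $x$, write $\Delta=\Delta(x)$ and $a=a(x)$. Take $a$ as the default and apply Lemma 1 to the other classes of the minimizer $f$. We obtain a labeling $g$ with a description of length $k$. With $y=v^g$ and $R=\{i:x_i\ne y_i\}$,

$$k\le C\Delta/\log^{3/2}n,\qquad |\{i:g_i\ne f_i\}|+s(g)+|R|\le C\Delta.\tag{9}$$

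The description and $R$ determine $x$. This proves the counting statement.

*Step 2: uniform estimates.* Put $p=\varepsilon^2/\log n$. Consider any description of length $k$, its labeling $g$, and any set $Q\subset V$. Define

$$N_i=-\frac2pM_i(v^g1_Q),\qquad \hat M_i=(Pg)_i+N_i,\qquad \hat f_i=\ell(\hat M_i),$$

$$\delta_i=|(Pg)_i-g_i|+|N_i|,\qquad\tau=6(k+|Q|)\log n.$$

These depend only on the $u_j$ with $j\in Q$. Let

$$X_i=|\langle u_i,\hat M_i-\theta\hat f_i\rangle|+\theta+\langle\eta_i,N_i-(Pg)_i\rangle,$$

$$Y_i=1-\langle u_i,\hat f_i\rangle\langle u_i,(P\hat f)_i\rangle .$$

Given the $u_j$ with $j\in Q$, the pairs $(X_i,Y_i)$ for $i\notin Q$ are independent. Their means are $\psi(\hat M_i)$ and $1-\langle\hat f_i,(P\hat f)_i\rangle$.

We have $|\hat M_i-g_i|\le\delta_i$, $|\hat f_i-g_i|\le2\delta_i$, and $\langle\eta_i,g_i\rangle=0$. So $|X_i-1|$ is bounded by the sum of the absolute values of two linear forms in signs, each with coefficient length at most $2\delta_i$. It follows that $\mathbf E\exp(\varepsilon(X_i-\mathbf EX_i))\le\exp(C\varepsilon^2\delta_i^2)$. Also $0\le Y_i\le2$, so $\mathbf Ee^{-Y_i/2}\le e^{-\mathbf EY_i/4}$.

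By Markov's inequality, each of the following fails with probability at most $e^{-\tau}$:

$$\sum_{i\notin Q}\big(X_i-\psi(\hat M_i)\big)\le C\varepsilon\sum_i\delta_i^2+\tau/\varepsilon,\tag{10}$$

$$s(\hat f)\le2\sum_iY_i+5\tau.\tag{11}$$

There are at most $(l+1)n^{4l}$ choices with $k+|Q|=l\ge1$, and for $l=0$ both inequalities read $0\le0$. Thus, with probability $1-o(1)$, they hold for all choices.

Similarly, Lemma 3 and $b=o(1)$ give, for all descriptions,

$$\sum_i(|(P\eta)_i|-\varepsilon)_+^2\le Ck\log n,\qquad|W(g)|\le C\sqrt{s(g)\,k\log n}.\tag{12}$$

For $k=0$ we use Lemma 3(a) and $W=0$. From now on, fix memories satisfying $\mathcal A$, (10)–(12), and the conclusion of Lemma 4.

*Step 3: sampling the errors.* Fix $x$, with $g,y,R$ as in Step 1, and put $r=x-y=-2y1_R$. Let $Q$ contain each element of $R$ independently with probability $p$. In the rest of the proof, $\mathbf E$ refers to $Q$ alone. Then

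$$\mathbf EN_i=M_i(r),\qquad\mathbf E\sum_i|N_i-M_i(r)|^2\le\frac{4m|R|}{pd}\le C\varepsilon^2\Delta.$$

Put $\zeta_i=(|(P\eta)_i|-\varepsilon)_++|N_i-M_i(r)|$. Since $M_i(x)=(Pg)_i+(P\eta)_i+M_i(r)$, we have $|\hat M_i-M_i(x)|\le\varepsilon+\zeta_i$. By (6), (9), and (12),

$$\mathbf E\sum_i\delta_i^2\le C\Delta,\qquad\mathbf E\sum_i\zeta_i^2+\mathbf E\tau\le C\varepsilon^2\Delta.\tag{13}$$

Consider

$$F_i=x_i\langle u_i,\hat M_i\rangle+\langle\eta_i,N_i-(Pg)_i\rangle+\langle g_i,M_i(x)-\hat M_i\rangle.$$

In $\mathbf E\sum F_i$, the last terms contribute $\sum\langle g_i,(P\eta)_i\rangle$, which cancels $-\sum\langle\eta_i,(Pg)_i\rangle$. By (5) and $\eta_i=y_iu_i-g_i$, what remains is

$$\sum_i\langle g_i,M_i(y)\rangle+\sum_i(x_i+y_i)\langle u_i,M_i(r)\rangle.$$

The second sum is $q(x)-q(y)$. So (7) gives the identity

$$q(x)=\mathbf E\sum_iF_i+\sum_iZ_i^{g_i}+W(g).\tag{14}$$

*Step 4: bounding the sum.* Let

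$$D_1=\operatorname{dist}(x,v^{\hat f}),\qquad D_2=\sum_i\big(1-\langle\hat f_i,M_i(x)\rangle\big).$$

The terms of $D_2$ are nonnegative. By (5), $\sum Y_i\le2D_1+D_2$. The definition of $\Delta$ and (11) therefore give

$$\Delta\le D_1+s(\hat f)\le5(D_1+D_2+\tau).\tag{15}$$

For $i\notin Q$, the definition of $X_i$ gives

$$F_i+\theta\big(1-x_i\langle u_i,\hat f_i\rangle\big)\le X_i+\langle g_i,M_i(x)-\hat M_i\rangle.$$

For $i\in Q$ we have $x_i=-y_i$. The first two terms of $F_i$ then sum to $-\langle g_i,\hat M_i\rangle-2\langle\eta_i,(Pg)_i\rangle$, which is at most $\psi(\hat M_i)+2$. So the same inequality holds with $\psi(\hat M_i)+3$ in place of $X_i$. Summing and using (10), we get

$$\sum_iF_i+\frac{D_1}{50}\le\sum_i\Phi_i+C\varepsilon\sum_i\delta_i^2+\frac{2\tau}\varepsilon,\tag{16}$$

where $\Phi_i=\psi(\hat M_i)+\langle g_i,M_i(x)-\hat M_i\rangle$. We claim that

$$\Phi_i\le1-\tfrac1{50}\big(1-\langle\hat f_i,M_i(x)\rangle\big)+C\big(\sqrt\varepsilon\,\delta_i^2+\zeta_i^2/\varepsilon\big).\tag{17}$$

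If $\delta_i\le\varepsilon^{1/4}$, then $\hat f_i=g_i$. Lemma 5(a) gives $\Phi_i\le\langle\hat f_i,M_i(x)\rangle+C\delta_i^4$, and (17) follows.

If $\delta_i>\varepsilon^{1/4}$, use Lemma 5(b), noting that $|M_i(x)|\le1+\varepsilon$ by (6). This gives (17) with the error term $C(\varepsilon+\zeta_i)$. That suffices, since $\varepsilon\le\sqrt\varepsilon\,\delta_i^2$ and $\zeta_i\le\varepsilon+\zeta_i^2/\varepsilon$.

Combining (13) and (15)–(17), we obtain

$$\mathbf E\sum_iF_i\le n-\Delta/250+C\sqrt\varepsilon\,\Delta.$$

It remains to bound the other terms of (14). By (9) and (12), $|W(g)|\le\varepsilon\Delta$. Since $\|Z^\mu\|_\infty\le\varepsilon$, replacing $g$ by $f$ changes $\sum Z_i^{g_i}$ by at most $C\varepsilon\Delta$. Applying $\|Z^\mu\|_*\le\varepsilon$ to each class of $f$ with label other than $a$ gives $\sum Z_i^{f_i}\le Z^a(V)+2\varepsilon\Delta$. Therefore

$$q(x)\le q(v^a)-\Delta/250+C\sqrt\varepsilon\,\Delta\le q(v^a)-\Delta/500$$

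for small $\varepsilon$. Multiplying by $-d/2$ completes the proof. ∎

### 6.4. Overloaded Networks

We now show that the two failures described in Section 3 do occur.

**LEMMA 6.** *There is a constant $C_0$ such that, if $m\ge C_0d/\log n$, then with probability $1-o(1)$ changing a single neuron lowers the energy of $v^1$.*

*Proof.* Multiplying each $u_i$ by $v_i^1$, we may take $v^1$ to be all ones. We need a vertex $i$ with

$$d+\sum_{\nu\ge2}\ \sum_{j:\{i,j\}\in E}v_i^\nu v_j^\nu<0.$$

Choose a set $I$ of $\lfloor n^{1/10}\rfloor$ vertices, independent if $d\le\sqrt n$ and arbitrary otherwise. Each $i\in I$ has at most $d^{1/5}$ neighbors in $I$. By Hoeffding's inequality, with probability $1-o(1)$ these contribute at most $\sqrt{md}$ for every $i\in I$.

Condition on the $u_j$ outside $I$. The remaining sums are independent linear forms in the signs $v_i^\nu$. With probability $1-o(1)$, each has at least $cm$ coefficients of absolute value at least $c\sqrt d$. Split these into $t=\lfloor(\log n)/100\rfloor$ nearly equal blocks.

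With probability at least $\frac12(3/32)^t\ge n^{-1/20}$, every block sums to at most $-c\sqrt{md/t}$ and the other terms sum to at most zero. With probability $1-o(1)$ this happens for some $i\in I$. For that vertex the total is at most $d+\sqrt{md}-c\sqrt{md\log n}$, which is negative if $C_0$ is large. ∎

In the next lemma, $m'=\lfloor m/2\rfloor$, and $\xi^1,\dots,\xi^{m'}$ are independent uniform sign vectors on $V$.

**LEMMA 7.** *Let $\log^2n\le m\le C_0d/\log n$. Let $\mathcal F$ be a fixed family of sets with weights $t_S$ such that $s(S)\le t_S$, $|S|\le n/2+t_S$, and $\sum_Se^{-t_S}\le n^{-4}$. Put*

$$\Omega=\mathbf E\max_{\mu<m'}\max_{S\in\mathcal F}|\xi^\mu(S)|/t_S .$$

*If $\Omega\sqrt{m/d}$ exceeds a suitable absolute constant, then some memory fails to be dominant with probability at least $1/5-o(1)$.*

*Proof.* Discard the sets with $t_S>n/100$. This lowers $\Omega$ by at most $100$, which is negligible because $m=o(d)$. For an array $z=(z^\mu_i)$ with $\mu\le m'$, define the seminorm

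$$\Theta(z)=\max_{\mu,\nu\le m'}\max_{S\in\mathcal F}\big(z^\nu(S)-z^\mu(S)\big)/t_S .$$

Let $g$ equal $e_\nu$ on $S$ and $e_\mu$ elsewhere. Then $s(g)\le2t_S$ and $\sum\langle g_i,M_i(v^g)\rangle\ge n-4t_S$. Use (7) and Lemma 3(c) with $\tau=t_S$. With probability $1-o(1)$, all $\mu,\nu,S$ satisfy

$$q(v^g)-q(v^\mu)\ge Z^\nu(S)-Z^\mu(S)-C_1t_S.$$

Put $\pi_i=v_i^\mu v_i^\nu$, where $\mu\ne\nu$. On $\mathcal A$ we have $\|P\pi\|_\infty\le\varepsilon$, so (2) gives $|\pi(S)|\le\varepsilon n+2t_S$. Hence $\operatorname{dist}(v^g,v^\mu)=(|S|-\pi(S))/2<n/3$. It is therefore enough to show that $\Theta(Z)>C_1$ with probability at least $1/5-o(1)$.

Choose a set $B$ such that every vertex has at least $d/3$ neighbors both inside and outside $B$; a random set will do. Jensen's inequality gives $\mathbf E\Theta(\xi)\ge\Omega$. Replacing $B$ by its complement if necessary, we may assume $\mathbf E\Theta(\xi1_B)\ge\Omega/2$.

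Negate all the entries $v_i^\mu$ with $i\in B$ and $\mu\le m'$, and call the new field $\tilde Z$. It has the same distribution as $Z$. Let $u_i'$ consist of the last $m-m'$ coordinates of $u_i$. For $\mu\le m'$,

$$Z^\mu(S)-\tilde Z^\mu(S)=2\sum_{i\in B,\,j\notin B}P_{ij}\big(1_S(i)+1_S(j)\big)v_i^\mu v_j^\mu\langle u_i',u_j'\rangle.$$

Replace $1_S(j)$ by $1_S(i)$. Given the $u_j$ outside $B$, the error is a linear form in independent signs. On $\mathcal A$ its variance is at most $Cs(S)$, by (6). So, with probability $1-o(1)$, the error is at most $Ct_S$ for all $\mu$ and $S$. Consequently

$$\Theta(Z)+\Theta(\tilde Z)\ge4\,\Theta\big((v_i^\mu a_i^\mu)\big)-C,\tag{18}$$

where $a_i^\mu=1_B(i)\sum_{j\notin B}P_{ij}v_j^\mu\langle u_i',u_j'\rangle$.

Fix $i\in B$. The products $\langle u_i',u_j'\rangle$ are independent over $j\notin B$, so $\sum_{j\notin B}P_{ij}^2\langle u_i',u_j'\rangle^2\ge cm/d$ except with probability $e^{-cd}$. Given all the $u_j'$, the $a_i^\mu$ are independent over $\mu$. By Paley–Zygmund, the average of $|a_i^\mu|$ over $\mu\le m'$ is then at least $c\sqrt{m/d}$, except with probability $e^{-cm}$. We may assume this for all $i\in B$.

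Given $a$, the signs $v_i^\mu$ with $i\in B$ and $\mu\le m'$ are still independent and uniform. The function $a\mapsto\mathbf E\Theta((\xi_i^\mu a_i^\mu))$ is convex and even in each entry, hence nondecreasing in each $|a_i^\mu|$. It is also invariant under permutations of $\mu$. Averaging over these permutations shows that it is at least

$$c\sqrt{m/d}\;\mathbf E\Theta(\xi1_B)\ge c\,\Omega\sqrt{m/d}.$$

Any seminorm of a sum of vectors with random signs satisfies $\mathbf E\Theta^2\le2(\mathbf E\Theta)^2$ [13]. By Paley–Zygmund it therefore exceeds a tenth of its mean with probability at least $2/5$. By (18), $\Theta(Z)+\Theta(\tilde Z)>2C_1$ with probability at least $2/5-o(1)$. The two summands have the same distribution, and the lemma follows. ∎

### 6.5. Proofs of the Theorems

*Theorem 2.* Part (a) is the Main Lemma together with (8).

For (b), let $x$ be within distance $n/3$ of $v$, and write $a=a(x)$. Suppose $v^a\ne v$. Then $\operatorname{dist}(x,v^a)\ge n/7$, so $d\Delta(x)\ge hn/7$, while Lemma 4 gives $|\mathcal E(v^a)-\mathcal E(v)|\le\varepsilon hn$. For small $\varepsilon$ we conclude, whether or not $v^a=v$, that

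$$\mathcal E(x)-\mathcal E(v)\ge d\Delta(x)/2000,\qquad d\Delta(x)\ge\tfrac37h\operatorname{dist}(x,v).\tag{19}$$

This proves (b).

*Theorem 3.* The counting statement of the Main Lemma and $\beta d\ge C\log n$ give

$$\sum_{x:\Delta(x)>0}e^{-\beta d\Delta(x)/4000}\le1/n.\tag{20}$$

For (a), take $\varepsilon\le\rho/4000$. By the Main Lemma and (8),

$$\mathcal E_z(x)\ge\mathcal E_z(v^{a(x)})+d\Delta(x)/2000.$$

Every signed memory $v'\ne v$ has $\mathcal E_z(v')-\mathcal E_z(v)\ge\rho hn/4000$, which is at least $d$ by (2). The limiting distribution is proportional to $e^{-\beta\mathcal E_z}$. So the total weight of the states other than $v$, relative to that of $v$, is at most $2me^{-\beta d}+1/n=o(1)$.

For (b), stationarity of $e^{-\beta\mathcal E}$ shows that the network started at $v$ is at $x$ at a given time with probability at most $e^{-\beta(\mathcal E(x)-\mathcal E(v))}$. By (19) and (20), these bounds sum to at most $1/n$ over the other states of the ball. They sum to at most $e^{-c\beta hn}/n$ over the sphere of radius $\lfloor n/3\rfloor$. The network cannot leave the ball without visiting this sphere, and both claims follow.

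*Theorem 1.* The lower bound follows from Theorem 2(b), and the bounds in terms of $J$ follow from Lemma 2. For the upper bounds, Lemma 6 allows us to assume $m\le C_0d/\log n$. We apply Lemma 7 twice.

First, let $J'=\max\{J,\log^7n\}$. Let $\mathcal F$ consist of one set $S$ attaining $J$, with $t_S=\sqrt{J'|S|/d}$. Since $|S|\ge d/2\ge\log m$, the binomial tail gives

$$\Omega\ge c\sqrt{|S|\log m}\,/t_S=c\sqrt{d(\log m)/J'}.$$

So Lemma 7 applies whenever $m\ge CJ'/\log J'$. This proves $m(G)\le CJ/\log J$ when $J\ge\log^7n$, and $m(G)\le\log^7n$ otherwise.

Second, let $J\ge\log^7n$ and $m\ge C_2d/\omega^2$, with $C_2$ large. Then $m\ge\log^2n$ by Lemma 2, and $\omega^2\ge(C_2/C_0)\log n$. Let $\mathcal F$ consist of the nonempty sets $S'$ produced by Lemma 1. Let $t_{S'}$ be a large constant times the least $s(S)$ among the sets $S$ producing $S'$. Each $S'$ has a word of length $k$ with $1\le k\le Ct_{S'}/\log^{3/2}n$, so the conditions on the weights hold.

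Put $T=\{0\}\cup\{\pm1_{S'}/t_{S'}:S'\in\mathcal F\}$. By Lemma 1,

$$\omega\le C\,\mathbf E\max_{z\in T}\langle z,\gamma\rangle+C\sqrt{\log n}.$$

We pass from Gaussians to signs by a theorem of Talagrand [21, Section 5.4]. For any finite $T\subset\mathbf R^n$, and subsets $T_j$ with $|T_0|=1$ and $|T_j|\le2^{2^j}$, it gives

$$\mathbf E\max_{z\in T}\langle z,\gamma\rangle\le C\,\mathbf E\max_{z\in T}\langle z,\xi^1\rangle+C\max_{z\in T}\sum_{j\ge0}2^j\min_{z'\in T_j}\|z-z'\|_\infty .$$

Let $T_j$ contain $0$ and the vectors whose words have length at most $2^j/(4\log n)$. The last sum is then at most $8k(\log n)/t_{S'}=o(1)$. Hence $\omega\le C\Omega+C\sqrt{\log n}$. For large $C_2$ this gives $\Omega\ge c\omega$, and Lemma 7 applies. Thus $m(G)\le C_2d/\omega^2$. ∎

*The Examples.* The inequality $\partial S\ge(d-\lambda_2)|S|/2$ for $|S|\le n/2$ [1] gives $J\ge(d-\lambda_2)^2/8$. This proves Example 1.

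For the torus we use the translation argument of Coulhon and Saloff-Coste [5], with constants depending on $D$. Fix $S$ with $|S|\le n/2$, and let $s=s(S)$. The function $\varphi(z)=|S\oplus(S+z)|$ is subadditive, and its mean on the box $[-k,k]^D$ is at most $2s$. Each $z$ in the box is a sum of two elements of the box in at least $(k+1)^D$ ways. So $\varphi\le Cs$ on the whole box.

On a box of side $\lceil(2|S|)^{1/D}\rceil$, the mean of $\varphi$ is at least $|S|$. For $|S|\ge d/2$, subadditivity now gives $|S|\le Cs(|S|/d)^{1/D}$, that is,

$$\frac{(\partial S)^2}{d|S|}\ge cd^2(|S|/d)^{1-2/D}.$$

For $D\ge2$ we get $J\ge cd^2$, which proves Example 2.

For $D=1$ we get $J\ge cd^3/n$, and half of the ring shows that this is the right order. The function $P1_S$ has total variation at most $(\varphi(2k+1)+\varphi(1))/d\le Cs/d$, and mean $|S|/n\le Cs/d$. Summation by parts and (2) give

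$$|\gamma(S)|\le2s\|\gamma\|_\infty+C(s/d)\max_l|\gamma_1+\dots+\gamma_l|.$$

Hence $\omega\le C(\sqrt{\log n}+\sqrt n/d)$, and Example 3 follows from Theorem 1. ∎
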